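# How many clumps can a family of densities see? Entropic order and minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropic order counts the clumps of a distribution by means of a family of densities. We ask how large this count can be for a given family. The answer is governed by a constant $\tau$ from universal coding, whose logarithm is the minimax regret of the Bayes mixtures of the family. Under a mild metric entropy condition, the largest order relative to the $d$-fold product of the family is $d\,\tau^d$ up to constant factors. For densities with values in $[1/C,C]$, we replace the known bound $C^2(C^2-1)$ by the sharp value $\frac2eC^2\log C+O(C^2)$. We also determine the exponential number of spurious clumps in a high-dimensional sample from a single member of the family, as a function of the sample size.

**Keywords:** Entropy, Clustering, Classification likelihood, Order selection, Minimax regret, Entropy-constrained quantization

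## 1 Introduction

Maximizing the classification likelihood is a standard method of model-based clustering (Bryant [1991], Celeux and Govaert [1992]). When the proportions are free, it tends to leave superfluous classes empty, so that it chooses a number of clusters without any penalty (Biernacki and Govaert [1997], Tabor and Spurek [2014]). Dumont [2022] explained this behavior by writing the method as the minimization of a *mixing entropy*. He proved that the minimizers have a bounded number of classes, called this number the *relative entropic order*, and established the consistency of its empirical version.

This order depends on a family of densities, which acts as a measuring instrument. We study the range of the instrument: *how many clumps can a given family see, when the distribution is arbitrary?*

Two upper bounds are available. Dumont [2022, Remark 4.5] gives $C^2(C^2-1)$ for densities between $1/C$ and $C$. For Gaussian densities with fixed covariance, Tabor and Spurek [2014] give a packing number of the convex hull of the data. In the related setting of entropy-constrained quantization, György et al. [2003] give tail conditions for the number of cells to be finite or infinite. To our knowledge, no matching lower bound was known, nor which feature of the family controls the count.

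We show that this feature is the price of universal coding. Let $\log\tau$ be the smallest worst-case regret of a Bayes mixture against the maximum likelihood. The largest order lies between $\tau$ divided by a metric entropy and $\tau$ multiplied by a logarithm. For families with $d$ independent coordinates, such as latent class models, the upper bound is attained up to a constant factor. Both earlier bounds can then be too large by a factor at least exponential in $d$.

Large orders also occur in ordinary samples. Suppose that the data come from one member of the product family, so that the true order is one. As the sample size $n$ grows, the empirical order is first proportional to $n$. It then reaches a peak, and it returns to one only after exponentially many observations. On the exponential scale the height of the peak is the Shtarkov integral of the family, whichever member generated the data.

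Section 2 sets the notation, and Section 3 gathers the comparison inequalities on which the proofs rest. Section 4 bounds the largest order of a general family and finds its sharp dependence on $C$. Section 5 treats product families, and Section 6 the empirical order. Section 7 discusses related work on covering and coding, and Section 8 gives two examples. The longest proof is deferred to Section 9.

## 2 Setting and largest entropic order

### 2.1 Definitions and assumptions

Let $\mathcal G=\{g_\theta,\ \theta\in\Theta\}$ be a family of probability densities with respect to a measure $\lambda$ on a space $\mathbb Z$. The four assumptions of Dumont [2022] are in force throughout.

**A1** The parameter space $\Theta$ is compact and not empty.

**A2** Each $g_\theta$ is continuous, with values in $[1/C,C]$.

**A3** The map $\theta\mapsto g_\theta$ is continuous for the uniform norm.

**A4** The space $\mathbb Z$ is compact and metric.

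We identify parameters that define the same function. Then $\Theta$ is compact for the distance $\rho(\theta,\theta')=\|\log g_\theta-\log g_{\theta'}\|_\infty$. We write $N(\varepsilon)$ for the smallest cardinality of an $\varepsilon$-net of $\Theta$. Logarithms are natural, and $\log_+=\max(\log,0)$.

A *decomposition of order $r$* of a distribution $P$ is an identity $P=\sum_{x=1}^r\nu(x)G_x$, with positive weights $\nu(x)$ and distributions $G_x$. Its mixing entropy is

$$\mathbb H=-\sum_{x}\nu(x)\log\nu(x)-\sum_{x}\nu(x)\max_{\theta}\mathbb E_{G_x}\log g_\theta .$$

It is *optimal* if it minimizes $\mathbb H$ among the decompositions of all orders. Optimal decompositions exist and have bounded order (Dumont [2022, Proposition 2.8 and Theorem 4.1]; see also Remark 4.4 below). The relative entropic order $r(P)$ is the largest of their orders. For the empirical distribution $P^n$ of $n$ observations, we write $r^n=r(P^n)$. Our object is the *largest entropic order*

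$$R(\mathcal G)=\sup_P\, r(P).$$

### 2.2 Minimax regret

Define the continuous functions $\hat g=\max_\theta g_\theta$ and $w_\theta=g_\theta/\hat g$. Put $K=1/\min_{\theta,z}w_\theta(z)$, so that $1/K\le w_\theta\le1$ and $K\le C^2$. For a prior $\pi$ on $\Theta$, let $w_\pi=\int w_\theta\,\mathrm d\pi(\theta)$. Thus $-\log w_\pi(z)$ is the regret of the Bayes mixture at $z$. Define $\tau$ by

$$\frac1\tau=\max_\pi\min_z w_\pi(z)=\min_Q\max_\theta\mathbb E_Q\,w_\theta ,\tag{1}$$

where $Q$ ranges over the distributions on $\mathbb Z$. The second equality is the minimax theorem for a continuous payoff on compact spaces (Sion [1958]).

The integral $S=\int\hat g\,\mathrm d\lambda$ of Shtarkov [1987] satisfies $1\le S\le\tau\le K$. Its logarithm is the minimax regret when all densities are allowed, not only mixtures (see Xie and Barron [2000]). We have $S>1$, hence $\tau>1$, as soon as $\mathcal G$ contains two different distributions.

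## 3 Properties of the optimal decompositions

For a finite measure $\mu$ of mass $|\mu|$, put

$$h(\mu)=-|\mu|\log|\mu|-\max_\theta\int\log w_\theta\,\mathrm d\mu .$$

With $\mu_x=\nu(x)G_x$, we have $\mathbb H=\sum_xh(\mu_x)-\mathbb E_P\log\hat g$. Optimal decompositions therefore minimize $\sum_xh(\mu_x)$.

Since $h(s\mu)=s\,h(\mu)-s|\mu|\log s$, the problem is unchanged when $P$ is multiplied by a constant. We shall thus decompose arbitrary finite measures. For each class $x$ we write $t_x=|\mu_x|$, and we fix a parameter $\theta_x$ attaining the maximum in $h(\mu_x)$.

The inequality $\log y\le y-1$ gives, for all $t>0$ and all $\theta$,

$$h(\mu)\le t-\int\log(e\,t\,w_\theta)\,\mathrm d\mu ,\tag{2}$$

with equality for $(\mu,t,\theta)=(\mu_x,t_x,\theta_x)$.

**Lemma 3.1.** *Let $(\mu_x)$ be an optimal decomposition of a finite measure. Let $t>0$ and $\theta\in\Theta$.*

1. *We have*
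$$\sum_x\int\log_+\frac{t\,w_\theta}{t_x\,w_{\theta_x}}\,\mathrm d\mu_x\le t.\tag{3}$$

2. *For every set $I$ of classes,*
$$\sum_{x\in I}\int\log\frac{e\,t\,g_\theta}{t_x\,g_{\theta_x}}\,\mathrm d\mu_x\le t.\tag{4}$$
*In particular, for two distinct classes $x$ and $y$,*
$$\int\log\frac{e\,t_y\,g_{\theta_y}}{t_x\,g_{\theta_x}}\,\mathrm d\mu_x\le0,\qquad\text{hence}\qquad t_x\ge\frac{e\,t_y}{K}.\tag{5}$$

3. *If the measure is a finite sum $\sum_ia_i\delta_{z_i}$, with repetitions allowed, then each $z_i$ is charged by a single class $x$, and*
$$e\,t_x\,w_{\theta_x}(z_i)\ge a_i.\tag{6}$$

*Proof.* 1. Remove from each $\mu_x$ its restriction to $\{tw_\theta>t_xw_{\theta_x}\}$, and make a new class of the removed parts. Apply (2) with $(t,\theta)$ to the new class, and with $(t_x,\theta_x)$ to the remainder of class $x$. The total cost changes by at most $t$ minus the left side of (3). By optimality this change is nonnegative.

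2. We have $h(\mu_x)=-\int\log(t_xw_{\theta_x})\,\mathrm d\mu_x$, and optimality gives $\sum_{x\in I}h(\mu_x)\le h(\sum_{x\in I}\mu_x)$. Bounding the right side by (2) yields (4). For (5), take $I=\{x,y\}$ and $(t,\theta)=(t_y,\theta_y)$.

3. Suppose that two classes charge the same point. Transfer a small mass $s$, of either sign, between them at that point, keeping the parameters fixed. The resulting cost is strictly concave in $s$, so it is not minimal at $s=0$. This proves the first assertion, which is the discrete case of Dumont [2022, Theorem 3.3].

Now make $a_i\delta_{z_i}$ a class of its own, at cost $-a_i\log a_i$. By (2),
$$h(\mu_x-a_i\delta_{z_i})\le h(\mu_x)+a_i\log\big(e\,t_xw_{\theta_x}(z_i)\big).$$
Optimality gives (6). ∎

## 4 Bounds on the largest order

### 4.1 Comparison with the minimax regret

**Theorem 4.1.** *Consider an optimal decomposition of a distribution, with smallest weight $\nu_{\min}$. For every prior $\pi$,*

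$$\sum_x\mathbb E_{G_x}w_\pi\le2+\log(1/\nu_{\min}).\tag{7}$$

*Consequently $r^n\le\tau(2+\log n)$ for every sample, and*

$$R(\mathcal G)\le2\tau\log(2K\tau).$$

*Proof.* Let $X$ have law $\nu$ and, given $X=x$, let $Z$ have law $G_x$. Fix $\theta$, and put $Y=w_\theta(Z)/\nu(X)$ and $b=1/\nu_{\min}$, so that $Y\le b$. Since $w_{\theta_x}\le1$, inequality (3) with $t=1/s$ gives $\mathbb E\log_+(Y/s)\le1/s$ for all $s>0$. For $0<y\le b$,

$$\max(y,1)=1+\log_+y+\int_1^b\log_+(y/s)\,\mathrm ds .$$

Hence $\sum_x\mathbb E_{G_x}w_\theta=\mathbb EY\le2+\log b$. Integrating over $\theta$ proves (7).

For the optimal prior in (1), the left side of (7) is at least $r/\tau$, where $r$ is the order. For an empirical distribution, $\nu_{\min}\ge1/n$ by Lemma 3.1. This proves the bound on $r^n$.

For the last bound we may assume $r\ge2$. The largest weight is at least $1/r$, so (5) gives $\nu_{\min}\ge e/(Kr)$. Thus $u=r/\tau$ satisfies

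$$u\le1+\log(K\tau)+\log u\le\log(2K\tau)+u/2 .\qquad ∎$$

**Theorem 4.2.** *For every $\varepsilon>0$,*

$$R(\mathcal G)\ge\frac{\lfloor e^{-3-\varepsilon}\tau\rfloor}{1+\log N(\varepsilon)} .$$

*Proof.* Let $n=\lfloor e^{-3-\varepsilon}\tau\rfloor$, which we may assume positive. Draw $n$ independent points from the optimal $Q$ in (1), and give each of them mass one. Fix an $\varepsilon$-net of cardinality $N(\varepsilon)$.

Suppose that an optimal decomposition has a class of $k$ points. By (6), some $\theta$ in the net satisfies $w_\theta\ge e^{-1-\varepsilon}/k$ at all of these points. By Markov's inequality and (1), this has probability at most

$$N(\varepsilon)\binom nk\Big(\frac{e^{1+\varepsilon}k}{\tau}\Big)^k\le N(\varepsilon)\Big(\frac{e^{2+\varepsilon}n}{\tau}\Big)^k\le N(\varepsilon)e^{-k}.$$

The sum over $k>1+\log N(\varepsilon)$ is at most $1/(e-1)<1$. For some sample, therefore, every class has at most $1+\log N(\varepsilon)$ points. ∎

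### 4.2 Sharp dependence on $C$

Let $R_C$ be the supremum of $R(\mathcal G)$ over all $(\mathbb Z,\lambda,\mathcal G)$ satisfying A1–A4 with the constant $C$.

**Theorem 4.3.** *If $M=C^2/e>1$, then*

$$\lfloor(M-1)\log M\rfloor\le R_C\le M\log M+(e-2)M+1 .$$

*In particular, $R_C=\frac2eC^2\log C+O(C^2)$ as $C\to\infty$.*

*Proof. Upper bound.* Take an optimal decomposition of order $r$, scaled so that its heaviest class has mass $t_1=1$. For $x\ge2$, put $y_x=Mt_x$. By (5), $1\le y_x\le M$.

Apply (4) with $\theta=\theta_1$ and $I=\{1\}\cup\{x\ge2:y_x<t\}$. Since $g_{\theta_1}/g_{\theta_x}\ge1/(eM)$, we obtain

$$\sum_{x\ge2}y_x\log_+(t/y_x)\le M(t-1-\log t),\qquad t>0.$$

Integrate this inequality against $\xi=t^{-2}\mathbf 1_{[1,M]}(t)\,\mathrm dt+M^{-1}\delta_{eM}$. Direct computation gives

$$\int\log_+(t/y)\,\mathrm d\xi(t)=\frac1y\quad(1\le y\le M),\qquad\int(t-1-\log t)\,\mathrm d\xi(t)=\log M+e-2 .$$

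Hence $r-1\le M(\log M+e-2)$.

*Lower bound.* Let $r=\lfloor(M-1)\log M\rfloor$, which we may assume positive. Take $\mathbb Z=\Theta=\{1,\dots,r\}$. Let $g_\theta(i)=C$ if $i=\theta$ and $g_\theta(i)=1/C$ otherwise. These are densities for a suitable multiple of the counting measure.

Put $a_i=(1-1/M)^{i-1}$ and $y_i=Ma_i$. Then $y_i-y_{i+1}=a_i$ and $y_{r+1}\ge Me^{-r/(M-1)}\ge1$. We claim that, for all $t>0$ and all $\theta$,

$$\sum_{i=1}^ra_i\log_+\frac{e\,t\,w_\theta(i)}{a_i}\le t.\tag{8}$$

The term of index $i\ne\theta$ equals $a_i\log_+(t/y_i)$. If $t\le1$, these terms vanish and the remaining term is at most $t$. If $t>1$, their sum is at most
$$\int_1^\infty\log_+(t/y)\,\mathrm dy=t-1-\log t.$$
The remaining term is then at most $1+\log t$, because $a\mapsto a\log(et/a)$ increases on $(0,1]$. This proves (8).

Let $(\mu_x)$ be any decomposition of $\sum_{i\le r}a_i\delta_i$. The equality case of (2), together with (8), gives
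$$h(\mu_x)\ge-\sum_i\mu_x(\{i\})\log a_i.$$
Therefore $\sum_xh(\mu_x)\ge-\sum_ia_i\log a_i$. The right side is the cost of the decomposition into $r$ singletons, which is thus optimal. ∎

**Remark 4.4.** The upper bound uses only mergers of classes. It therefore also applies to a minimizer among the decompositions of order at most $r$, which exists by compactness, and it does not depend on $r$. This recovers the existence of optimal decompositions. Neither this argument nor the proofs of Theorems 4.1, 4.2 and 5.1 use that the $g_\theta$ integrate to one.

## 5 Product families

Let $\mathcal G^d$ be the family of the densities $g_{\theta^1}\otimes\dots\otimes g_{\theta^d}$ on $\mathbb Z^d$, with one parameter for each coordinate. It satisfies A1–A4 with the constant $C^d$. We keep the notation $\hat g$ and $w_\theta$ for the corresponding functions on $\mathbb Z^d$, which are tensor products. The symbols $K,S,\tau,N$ continue to refer to $\mathcal G$.

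The constants of $\mathcal G^d$ are $K^d$, $S^d$ and $\tau^d$. For the last one, use $\pi^{\otimes d}$ and $Q^{\otimes d}$ in the two expressions in (1). Moreover, $\Theta^d$ has an $\varepsilon d$-net of cardinality $N(\varepsilon)^d$. We shall use the following condition.

**A5** There is $p>0$ such that $\log N(\varepsilon)\le\varepsilon^{-p}$ for all small $\varepsilon$.

It holds when $\Theta$ or $\mathbb Z$ is finite, for Lipschitz parametrizations by a bounded subset of a Euclidean space, and for bounded Hölder classes on a cube.

**Theorem 5.1.** *Under A1–A4, $R(\mathcal G^d)^{1/d}\to\tau$. If in addition A5 holds and $\tau>1$, there are $c_1,c_2>0$, depending only on $\mathcal G$, such that*

$$c_1\,d\,\tau^d\le R(\mathcal G^d)\le c_2\,d\,\tau^d\qquad\text{for all }d\ge1 .$$

*Proof.* The upper bound is Theorem 4.1. The limit follows from it and from Theorem 4.2, applied with mesh $\varepsilon d$ for arbitrarily small $\varepsilon$.

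It remains to prove the lower bound for large $d$. We superpose about $d$ random sets, each of about $\tau^d$ points, and give them masses of different magnitudes.

Let $Q$ be optimal in (1) for $\mathcal G$, and put $\beta=(\tau-1)/K>0$. On $[1/K,1]$ we have $w^2\le(1+1/K)w-1/K$. In one coordinate this gives $\tau\,\mathbb E_Qw_\theta^2\le1-\beta$. Hence, for every $\theta\in\Theta^d$,

$$\mathbb E_{Q^{\otimes d}}\,w_\theta\le\tau^{-d},\qquad\mathbb E_{Q^{\otimes d}}\,w_\theta^2\le e^{-\beta d}\tau^{-d}.\tag{9}$$

Put $J=\lfloor\beta d/16\rfloor$ and $m=\lfloor\tau^d/(2e^4)\rfloor$. Draw independent points $Z_{j,i}$ from $Q^{\otimes d}$, and consider an optimal decomposition of

$$\sum_{j=0}^{J-1}\sum_{i=1}^m2^j\,\delta_{Z_{j,i}} .$$

By Lemma 3.1, its classes partition the $mJ$ indexed points and have integer masses.

*Heavy classes do not occur.* Fix a $1$-net of $\Theta^d$ of cardinality at most $N(1/d)^d\le\exp(d^{p+1})$. If a class has mass $t$, then by (6) some $\theta$ in this net satisfies

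$$V(\theta,t):=\sum_{j,i}2^j\,\mathbf 1\{2^j\le e^2t\,w_\theta(Z_{j,i})\}\ge t .$$

For $y>0$ we have $\sum_{j\ge0}2^j\mathbf 1\{2^j\le y\}\le2y$. All the points have the same law, so (9) gives
$$\mathbb EV(\theta,t)\le2e^2\,t\,m\,\tau^{-d}\le e^{-2}t.$$
The terms of $V$ are independent and lie in $[0,b]$ with $b=2^J$. By convexity, $\mathbb Ee^{2V/b}\le\exp(e^2\,\mathbb EV/b)$. It follows that $\mathbb P(V\ge t)\le e^{-t/b}$.

Sum over the net and over the integers $t>4^J$. The probability that some class has mass greater than $4^J$ is at most
$$\exp(d^{p+1})\,2^J\exp(-2^J),$$
which tends to zero.

*Light classes have boundedly many points.* Fix a $(\beta d/8)$-net of cardinality $N(\beta/8)^d$. If a class has mass at most $4^J$, then by (6) some $\theta$ in this net satisfies
$$w_\theta\ge4^{-J}e^{-1-\beta d/8}$$
at all the points of the class. For a fixed $\theta$, the second inequality in (9) bounds the expected number of points with this property by

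$$mJ\,16^J\,e^{2+\beta d/4}\,e^{-\beta d}\tau^{-d}\le e^{4J-3\beta d/4}\le e^{-\beta d/2}.$$

By independence, the probability that some $\theta$ in the net has at least $L$ such points is at most $N(\beta/8)^de^{-L\beta d/2}$. This tends to zero for a fixed integer $L>2\beta^{-1}\log N(\beta/8)$.

With probability tending to one, every class of every optimal decomposition thus has fewer than $L$ points. The order is then at least $mJ/L$. ∎

**Remark 5.2.** The factor $d$ requires the positivity in A2. In the unrestricted binary family of Dumont [2022, Section 3.3], we have $\tau=2$, and the order on $\{0,1\}^d$ cannot exceed $2^d$. Our constants $c_1$ and $c_2$ differ, and we do not know whether $R(\mathcal G^d)/(d\tau^d)$ converges.

## 6 Empirical order in high dimension

Fix a distribution $P$ on $\mathbb Z$. In this section $Z_1,\dots,Z_n$ are independent with law $P^{\otimes d}$, and $r^n$ is their empirical order relative to $\mathcal G^d$. We let $d\to\infty$ with

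$$\frac{\log n}{d}\to\gamma\in(0,\infty).$$

The results concern exact minimizers of the criterion, not the local minima that an iterative algorithm may return.

Put $F(P)=\min_\pi\mathbb E_P(-\log w_\pi)$. By (1) and Jensen's inequality, $\max_PF(P)=\log\tau$. The first result locates the sample size at which the criterion starts to form large groups.

**Theorem 6.1.** *If $\gamma<F(P)$, there is $c>0$ such that $\mathbb P(r^n\ge cn)\to1$. If $\gamma>F(P)$, there is $c>0$ such that $\mathbb P(r^n\le n^{1-c})\to1$.*

*Proof.* Let $\pi$ attain $F(P)$, and put $W=w_\pi^{\otimes d}$. Differentiating in the direction of a Dirac prior gives the gradient inequality $\mathbb E_P(w_\theta/w_\pi)\le1$ of Lindsay [1983]. Hence $\mathbb E_{P^{\otimes d}}(w_\theta/W)\le1$ for all $\theta\in\Theta^d$.

Fix $\eta>0$ and call $z$ *good* if $W(z)\le e^{-3\eta d}/n$. Then
$$\mathbb E(w_\theta\mathbf 1_{\rm good})\le e^{-3\eta d}/n.$$
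Give each observation mass one. Suppose that a class has $k$ good members and size at most $ke^{\eta d}$. By (6), some $\theta$ in a fixed $\eta d$-net satisfies $w_\theta\ge e^{-1-2\eta d}/k$ at $k$ good observations. This has probability at most

$$N(\eta)^d\binom nk\Big(\frac{k\,e^{1-\eta d}}{n}\Big)^k\le N(\eta)^d\,e^{(2-\eta d)k}.$$

For a fixed positive integer $L\ge\eta^{-1}\log N(\eta)$, the sum over $k>L$ tends to zero. With probability tending to one, each class therefore has either at most $L$ good members or a proportion of good members below $e^{-\eta d}$. Whatever the value of $\gamma$, we then have

$$L\,r^n\ge\#\{i:Z_i\text{ is good}\}-n\,e^{-\eta d}.\tag{10}$$

If $\gamma<F(P)$, choose $\eta$ with $\gamma+3\eta<F(P)$. By the law of large numbers, the proportion of good observations tends to one in probability. This proves the first assertion.

If $\gamma>F(P)$, choose $F'\in(F(P),\gamma)$. By (7), at most $e^{dF'}(2+\log n)$ classes consist only of points with $W\ge e^{-dF'}$. Each other class contains an observation with $W<e^{-dF'}$. By Hoeffding's inequality, the expected number of such observations is at most $ne^{-c'd}$ for some $c'>0$. Markov's inequality concludes the proof. ∎

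Suppose now that $P$ has a density $g^\star=g_{\theta^\star}$ in $\mathcal G$. We also write $g^\star$ for its tensor powers. Then $r(P^{\otimes d})=1$, since any decomposition with at least two classes satisfies

$$\sum_x\int\log\big(\nu(x)g_{\theta_x}\big)\,\mathrm d\mu_x<\mathbb E_{P^{\otimes d}}\log\sum_x\nu(x)g_{\theta_x}\le\mathbb E_{P^{\otimes d}}\log g^\star .$$

All the clumps of the sample except one are therefore spurious. We count them under an identifiability condition.

**A6** There is $p>0$ such that, for all small $\varepsilon$, $\rho(\theta,\theta^\star)\ge\varepsilon$ implies $\int|g_\theta-g^\star|\,\mathrm d\lambda\ge\varepsilon^p$.

It holds when $\Theta$ or $\mathbb Z$ is finite and $\lambda$ has full support. It also holds for bounded Hölder classes on a cube with Lebesgue measure. Define, in one coordinate,

$$\Lambda(s)=\log\mathbb E_P(\hat g/g^\star)^s,\qquad\Psi(\gamma)=\inf_{s\ge0}\{\Lambda(s)+(1-s)\gamma\},\qquad\gamma^\star=\inf_{s>1}\frac{\Lambda(s)}{s-1}.$$

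**Theorem 6.2.** *Assume A1–A6 and $S>1$.*

1. *If $\gamma<\gamma^\star$, then $d^{-1}\log r^n$ converges in probability to $\Psi(\gamma)>0$.*
2. *If $\gamma>\gamma^\star$, then $\mathbb P(r^n=1)\to1$.*
3. *Whatever $\theta^\star$ is, $\sup_{0<\gamma<\gamma^\star}\Psi(\gamma)=\log S$.*

The proof is given in Section 9.

**Remark 6.3.** For fixed $d$, the consistency theorem of Dumont [2022] gives $r^n\to1$. Theorem 6.2 shows that this convergence takes $e^{\gamma^\star d+o(d)}$ observations, and that the empirical order passes through $S^{d+o(d)}$ on the way. When $S=\tau$, a sample without any cluster structure thus reaches, on the exponential scale, the largest order that any distribution can have.

## 7 Similarities with covering and coding problems

If the $w_\theta$ were indicator functions, $\tau$ would be a fractional covering number. Minimizing $\mathbb H$ would then be the minimum entropy set cover problem of Halperin and Karp [2005]. The bound $r^n\le\tau(2+\log n)$ is a counterpart of the bound $\tau(1+\log n)$ of Lovász [1975] for greedy covers. Cardinal et al. [2008] study the number of colors needed for a minimum entropy coloring. Inequality (8) is a dual certificate of the kind used by Cardinal et al. [2010].

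Let $\Delta$ be a continuous distortion on compact spaces, and take $g_\theta(z)=e^{-s\Delta(z,\theta)}$. Then $\mathbb H$ is the Lagrangian of entropy-constrained quantization (Chou et al. [1989]). Comparing an optimal quantizer with one that has a cell more or less is a familiar idea there (György et al. [2003]). Mergers are also the tool of Tabor and Spurek [2014] and Dumont [2022]. By Remark 4.4, Theorem 5.1 gives the largest number of codewords of a Lagrangian-optimal quantizer of block length $d$, over all sources.

Our lower bounds use random coding with bounded lists, in the manner of Elias [1991]. In the Bernoulli example below, $\log\tau$ coincides with the Rényi resolvability of infinite order of a binary symmetric channel with uniform output (Yu and Tan [2019], Pathegama and Barg [2023]).

## 8 Illustration with two families

*Latent class model.* Let $\mathcal G$ be the Bernoulli family with parameter in $[\alpha,1-\alpha]$, where $0<\alpha<1/2$. Then $S=2(1-\alpha)$, and the prior $\delta_{1/2}$ shows that $\tau=S$. Hence

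$$R(\mathcal G^d)\asymp d\,(2-2\alpha)^d .$$

For $\alpha=1/4$ this is $d(3/2)^d$. The bound $C^2(C^2-1)$, applied to $\mathcal G^d$ with the best scaling of $\lambda$, is about $9^d$.

For fair coin flips, $\hat g/g^\star$ is constant and $F(P)=\gamma^\star=\log(2-2\alpha)$. The empirical order is proportional to $n$ below this threshold, and equal to one above it.

For $\theta^\star=\alpha=1/4$, the decline is gradual. We have $\Psi(\gamma)=\gamma$ for $\gamma\le\frac14\log3$, and

$$\Psi(q\log3)=-q\log q-(1-q)\log(1-q)-\log(4/3),\qquad 1/4\le q\le1 .$$

The peak occurs at $n\approx3^{d/2}$, and the order returns to one at $n\approx2.74^d$.

*Gaussian densities with identity covariance.* Consider distributions carried by $[0,a]^d$, with $0<a\le2$. The fitted means lie in this cube. By Remark 4.4 we may take $\mathbb Z=\Theta=[0,a]$ and $w_\theta(z)=e^{-(z-\theta)^2/2}$.

The prior $\delta_{a/2}$ gives $\tau\le e^{a^2/8}$. If $Q$ is uniform on $\{0,a\}$ and $u=\theta-a/2$, then

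$$\mathbb E_Qw_\theta=e^{-a^2/8}e^{-u^2/2}\cosh(ua/2)\le e^{-a^2/8}.$$

Thus $\tau=e^{a^2/8}$, and the largest number of clumps in the cube is of order $d\,e^{da^2/8}$. By comparison, the packing number of the cube at any fixed separation is at least $d^{d/2}e^{-O(d)}$, by a volume argument.

## 9 Proof of Theorem 6.2

Write $F=F(P)$. The prior $\delta_{\theta^\star}$ attains $F$, so $F=\Lambda'(0)$. This number is positive because $S>1$.

The function $\Psi$ is concave. It equals $\gamma$ on $[0,F]$, and it is smaller than $\gamma$ beyond $F$. Since $\Lambda\ge0$ on $[0,\infty)$, we have $\Psi(\gamma)<0$ exactly when $\gamma>\gamma^\star$. By concavity, $\Psi>0$ on $(0,\gamma^\star)$. Finally, $\Psi\le\Lambda(1)=\log S$, with equality at $\Lambda'(1)\in(0,\gamma^\star]$. Together with concavity, this proves assertion 3.

For $\theta\in\Theta^d$, put $\ell_\theta=g_\theta/g^\star$. Call $\theta$ *near* if $\|\log\ell_\theta\|_\infty\le1/4$, and *far* otherwise. With $p$ from A6, put

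$$v=(4d)^{-p},\qquad\kappa=\frac{v^2}{32K^6}.$$

**Lemma 9.1.** *For large $d$, every far $\theta$ and every $u>0$,*
$$\mathbb E\log_+(e\,u\,\ell_\theta(Z_1))\le(1-\kappa)u .$$

*Proof.* Some coordinate of $\theta$ is at distance at least $1/(4d)$ from $\theta^\star$. Its likelihood ratio $\ell$ satisfies $1/K\le\ell\le K$ and $\mathbb E\ell=1$. By A6, $\operatorname{Var}\ell\ge v^2$. The product of the other ratios is independent of $\ell$ and has mean one. By conditioning, it suffices to prove the inequality for $\ell$, for all $u>0$.

For $y>0$,

$$y-\log_+(ey)\ge\frac y8\min\{1,(y-1)^2\}.\tag{11}$$

Indeed, the left side equals $y$ for $y\le1/e$. It is at least $(y-1)^2/4$ on $[1/e,2]$, and at least $y(1-\log2)/2$ for $y\ge2$.

Take $y=u\ell\ge u/K$. If $u\ge2K$, the minimum in (11) equals one. Otherwise $|u\ell-1|\le2K^2$, and the expectation of the minimum is at least

$$\frac{\mathbb E(u\ell-1)^2}{4K^4}\ge\frac{\operatorname{Var}\ell}{4K^4\,\mathbb E\ell^2}\ge\frac{v^2}{4K^5}.$$

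In both cases, taking expectations in (11) gives $u-\mathbb E\log_+(eu\ell)\ge\kappa u$. ∎

**Lemma 9.2.** *There is $q>0$ with the following property. Put $T=d^q$. With probability tending to one, for every far $\theta$ and every integer $t\in[T,n]$,*

$$\sum_{i=1}^n\log_+\frac{e\,t\,\ell_\theta(Z_i)}{n}\le(1-\kappa/4)\,t .$$

*Proof.* Cover $\Theta^d$ by $N(\kappa/(8d))^d$ balls of radius $\kappa/8$. Choose a far parameter in each ball that contains one. This gives a $(\kappa/4)$-net of the far parameters. By A5, the logarithm of its cardinality is at most polynomial in $d$.

The sum in the statement is at most $\sum_i\log_+(eu\ell_{\theta'}(Z_i))$ for some $\theta'$ in the net, where $u=e^{\kappa/4}t/n$. For fixed $\theta'$, the terms are independent and lie in $[0,b]$ with $b=2+d\log K$. By Lemma 9.1, their sum has mean at most
$$(1-\kappa)e^{\kappa/4}t\le(1-\kappa/2)t,$$
and hence variance at most $bt$. By Bernstein's inequality, it exceeds $(1-\kappa/4)t$ with probability at most $\exp(-\kappa^2t/(48b))$.

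Since $\log n=O(d)$, a union bound over the net and over $t$ concludes the proof when $q$ is large enough. ∎

We work on the event of Lemma 9.2. Take an optimal decomposition of $\sum_i\delta_{Z_i}$ of order $r^n$, and call a class near or far according to its parameter.

There is at most one near class. Indeed, if $x$ and $y$ were both near and $t_y\ge t_x$, the integrand in (5) would be at least $1/2$. We give the near class the index $0$, and set $t_0=0$ if there is none. Define

$$\Gamma_x=\sum_{i\in\text{class }x}\log\frac{t_x\,\ell_{\theta_x}(Z_i)}{n},\qquad\Gamma=\sum_{x\text{ far}}\Gamma_x,\qquad B(u)=\#\Big\{i:\frac{\hat g}{g^\star}(Z_i)\ge nu\Big\}.$$

Lemma 9.2 gives

$$\Gamma_x\le-\kappa t_x/4\qquad\text{for every far class with }t_x\ge T.\tag{12}$$

**Upper bound.** We first show that $\Gamma\ge0$. Apply (4) to the set of all classes, with $t=n$.

If $t_0<n/4$, use the true parameter in (4). This gives
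$$0\le\Gamma+t_0\big(\log\tfrac14+\tfrac14\big)\le\Gamma.$$

If $t_0\ge n/4$, use the parameter $\theta_0$ of the near class. This gives
$$0\le\Gamma+\frac{n-t_0}{4}+t_0\log\frac{t_0}{n}\le\Gamma,$$
because $\log(t_0/n)\le-(n-t_0)/n$.

Consider next a far class of size less than $T$. A member that is not counted in $B(1/(eT))$ contributes at most $-1$ to $\Gamma$. Any member contributes at most $d\log K$. Together with (12) and $\Gamma\ge0$, this yields

$$r^n-1\le n-t_0\le\Big(1+\frac{4d\log K}{\kappa}\Big)B\Big(\frac1{eT}\Big).\tag{13}$$

For every $s\ge0$, Markov's inequality gives $\mathbb EB(u)\le n(nu)^{-s}e^{d\Lambda(s)}$. Both $T$ and $1/\kappa$ are polynomial in $d$. The expectation of the right side of (13) therefore has exponential rate at most $\Psi(\gamma)$. This proves assertion 2 and the upper bound in assertion 1.

**Lower bound.** Let $\gamma<\gamma^\star$. Let $\bar\gamma$ be the essential supremum of $\log(\hat g/g^\star)$ in one coordinate. Letting $s\to\infty$ shows that $\gamma^\star\le\bar\gamma$.

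Put $\Lambda^*(a)=\sup_{s\ge0}\{sa-\Lambda(s)\}$, so that $\Psi(\gamma)=\gamma-\Lambda^*(\gamma)$. This function is continuous on $(-\infty,\bar\gamma)$. By Cramér's theorem (Dembo and Zeitouni [1998, Section 2.2]), if $a_d\to a<\bar\gamma$, then

$$\frac1d\log\mathbb P\Big(\log\frac{\hat g}{g^\star}(Z_1)\ge d\,a_d\Big)\to-\Lambda^*(a).\tag{14}$$

Each $B(u)$ is binomial, so it is equivalent in probability to its mean whenever that mean diverges.

*Case 1: $\gamma<F$.* Theorem 6.1 gives $r^n\ge cn$ with probability tending to one, and $\Psi(\gamma)=\gamma$.

*Case 2: $\gamma=F$.* Since $F<\bar\gamma$, the variable $\log(\hat g/g^\star)$ has positive variance. Hence $\Lambda^*(F+3\eta)=O(\eta^2)$ as $\eta\to0$. Use (10) with $\pi=\delta_{\theta^\star}$, for which the number of good observations is $B(e^{3\eta d})$. By (14), for each small $\eta>0$ we get $r^n\ge ne^{-\eta d}$ with probability tending to one. Again $\Psi(\gamma)=\gamma$.

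*Case 3: $\gamma>F$.* Here $\Psi(\gamma)<\gamma$, so (13) gives $t_0\ge n/2$ with probability tending to one. For every far class $x$, inequality (5) with $y=0$ then gives

$$\Gamma_x\ge t_x\big(1-\log2-\tfrac14\big)>0 .$$

By (12), every far class has fewer than $T$ members. By (6), the members of the near class satisfy $\hat g/g^\star\le e^{5/4}n$. All the observations counted in $B(e^2)$ therefore belong to far classes, and

$$r^n\ge B(e^2)/T .$$

By (14), $d^{-1}\log B(e^2)\to\Psi(\gamma)$ in probability. This completes the proof. ∎
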